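\documentclass[10pt,oneside,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Optimal pruning of Gauss-Laguerre approximations]{Asymptotically optimal pruning of Gauss-Laguerre approximations to fractional powers of operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Matrix functions, Gauss-Laguerre rule, Prescribed poles, Lower bounds}

\begin{abstract}
The $n$-point Gauss-Laguerre approximation to $\mathcal L^{-\alpha}$ of Aceto and Novati is a linear combination of $2n$ shifted inverses, most of which can be removed by truncation. We determine how far it can be improved when any subset of these inverses may be kept and given arbitrary new coefficients. The results are asymptotic, for fixed $\alpha\in(0,1)$, and concern the worst case over self-adjoint operators with spectrum in $[1,+\infty)$. We prove that no choice of coefficients reduces the error of the full rule, even by a constant factor. For larger tolerances we find the least number $m$ of inversions to leading order. It obeys a staircase law: locally, nothing is better than keeping every $k$-th node for an integer $k$. At the accuracy of the full rule the error is $\exp(-(\kappa+o(1))\sqrt{\alpha m})$ with optimal constant $\kappa\approx5.74$, against $5.06$ for truncation. The constant $2\pi$ of best rational approximation is attainable if and only if $n/m^{3/2}\to\infty$. Nonnegative coefficients suffice in all cases.
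\end{abstract}

\maketitle

\section{Introduction}

Solving a spectral fractional diffusion equation amounts to applying $\mathcal L^{-\alpha}$, $\alpha\in(0,1)$, where $\mathcal L$ is a self-adjoint positive operator. We scale $\mathcal L$ so that its spectrum lies in $[1,+\infty)$. Many methods replace $\mathcal L^{-\alpha}$ by $r(\mathcal L)$, where
\begin{equation}\label{form}
r(\lambda)=c_0+\sum_{s}\frac{c_s}{\lambda+s}.
\end{equation}
The cost is the number $m=m(r)$ of shifts $s$ with $c_s\ne0$, since each requires one inversion. The largest error in the operator norm, over all such $\mathcal L$, is $\|\lambda^{-\alpha}-r\|$, where $\|\cdot\|$ is the supremum norm on $[1,+\infty)$. Good methods have errors of the form
\[
\exp\bigl(-(\kappa+o(1))\sqrt{\alpha m}\,\bigr),
\]
and can be compared through the constant $\kappa$.

By a theorem of Stahl \cite{S}, the largest possible constant is $\kappa=2\pi$. Herremans, Huybrechs and Trefethen \cite{HHT} proposed explicit poles which, together with a polynomial of low degree, attain this rate for $x^\alpha$ on $[0,1]$; a proof is given in \cite{XYW}. Classical quadrature rules are slower. The Sinc rule of \cite{BP} has $\kappa=\pi\sqrt{1-\alpha}$. Aceto and Novati \cite{AN} apply the $n$-point Gauss-Laguerre rule to two integrals and estimate the error by
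\begin{equation}\label{Tn}
\varepsilon_n=4\sin(\alpha\pi)\,e^{-T_n},\qquad T_n=3(n\alpha^2\pi^2)^{1/3}.
\end{equation}
They then drop the large nodes, as in \cite{MM}. Their balanced truncation has $\kappa\approx3.6$. Their equalized truncation asymptotically halves its cost, which gives $\kappa=3\pi/12^{1/4}\approx5.06$. To our knowledge this is the best constant obtained so far from these nodes, and the only known obstruction is Stahl's.

Truncation is just one way of pruning a rule. In this paper we allow every subset of the $2n$ shifts of \cite{AN} and arbitrary complex coefficients in (\ref{form}), and we solve the resulting extremal problem to leading order, for fixed $\alpha$. We first prove that the least error attainable with all $2n$ shifts is asymptotic to $\varepsilon_n$ (Theorem \ref{th1}). We then consider tolerances $\varepsilon=e^{-T}\to0$ that exceed $\varepsilon_n$ at least by a fixed factor larger than one. If $(T/T_n)^{3/2}\to\sigma\in[0,1]$, the least number of inversions is asymptotic to
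\[
Q(\sigma)\,\frac{T^2}{4\pi^2\alpha},
\]
where $Q(0)=1$ and, for $0<\sigma\le1$,
\begin{equation}\label{series}
Q(\sigma)=\frac{16}{3\sqrt3\,\sigma}\sum_{k>1/\sigma}\frac{1}{k(k-1)}\sin\left(\frac13\arccos\frac1{k\sigma}\right)>1
\end{equation}
(Theorem \ref{th2}). The optimal constant is therefore $\kappa=2\pi/\sqrt{Q(\sigma)}$. It is about $5.74$ at the accuracy of the full rule, and it equals $2\pi$ only for $\sigma=0$.

Formula (\ref{series}) comes from a rounding effect. On a logarithmic scale, the poles of best approximations have a density that decreases linearly to zero; see \cite{TNW}. Suppose that in some region the Laguerre nodes are $\omega$ times denser than this. One might expect to need a fraction $1/\omega$ of them. We show that the correct fraction is $1/\lfloor\omega\rfloor$. In particular, almost no node can be removed where $\omega<2$. It is known that the accuracy of Gauss rules and of best rational approximations is very sensitive to the position of the poles \cite{T}. Our lower bound measures the cost of this sensitivity when the poles must be taken from a given rule.

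Section \ref{s2} fixes the notation. In Section \ref{s3} we write the Gauss-Laguerre rule as a trapezoidal rule in a phase variable, and in Section \ref{s4} we deduce the asymptotics of its error. The lower bounds are proved in Section \ref{s5}. Section \ref{s6} contains the matching construction and an analogous result for the Sinc rule.

\section{The Gauss-Laguerre shifts}\label{s2}

Throughout, $\alpha\in(0,1)$ is fixed, $d=\alpha\pi$, and $z=x+iy$. The letters $c,C$ denote positive constants which may depend on $\alpha$ and on other parameters declared to be fixed, but not on $n$, $T$, $\lambda$ or $r$. For $\lambda\ge1$ let
\[
f_1(z)=\bigl(1+\lambda e^{-z/\alpha}\bigr)^{-1},\qquad f_2(z)=\bigl(e^{-z/(1-\alpha)}+\lambda\bigr)^{-1}.
\]
Both functions take values in $(0,1)$ on the real axis. The representation used in \cite{AN} is
\[
\lambda^{-\alpha}=\frac{\sin d}{d}\int_0^{+\infty}e^{-x}f_1(x)\,dx+\frac{\sin d}{\pi-d}\int_0^{+\infty}e^{-x}f_2(x)\,dx .
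\]
Let $\vartheta_1<\dots<\vartheta_n$ be the zeros of the Laguerre polynomial $L_n$, and let $w_j$ be the Gauss weights. The full rule is
\begin{equation}\label{Rn}
R_n(\lambda)=\frac{\sin d}{d}\sum_{j=1}^nw_jf_1(\vartheta_j)+\frac{\sin d}{\pi-d}\sum_{j=1}^nw_jf_2(\vartheta_j).
\end{equation}
Its shifts are $e^{\vartheta_j/\alpha}$ and $e^{-\vartheta_j/(1-\alpha)}$, $1\le j\le n$. We denote by $V_n$ the space of all functions (\ref{form}) with these shifts and complex coefficients, and we set
\[
M_n(\varepsilon)=\min\{m(r):\ r\in V_n,\ \|\lambda^{-\alpha}-r\|\le\varepsilon\}.
\]
We say that $r$ \emph{uses} the node $\vartheta_j$ if $c_s\ne0$ for $s=e^{\vartheta_j/\alpha}$. Replacing the coefficients by their real parts increases neither the error nor $m(r)$.

Stahl's theorem \cite{S} states that the error of best uniform approximation of $x^\alpha$ on $[0,1]$ by real rational functions of type $(m,m)$ is asymptotic to $4^{1+\alpha}\sin(\alpha\pi)e^{-2\pi\sqrt{\alpha m}}$. With $x=1/\lambda$ it gives, uniformly in $n$,
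\begin{equation}\label{stahl}
M_n(e^{-T})\ge(1-o(1))\frac{T^2}{4\pi d},\qquad T\to\infty .
\end{equation}

\section{A phase function for the Gauss-Laguerre rule}\label{s3}

As in \cite{Ba,AN}, we work with the error kernel
\begin{equation}\label{K}
K_n(z)=\frac{q_n(z)}{L_n(z)}=\int_0^{+\infty}\frac{e^{-u}\,du}{z-u}-\sum_{j=1}^n\frac{w_j}{z-\vartheta_j},
\end{equation}
where $q_n(z)=\int_0^{+\infty}e^{-u}L_n(u)(z-u)^{-1}du$ and $z\notin[0,+\infty)$. By orthogonality, $K_n(z)=L_n(z)^{-2}\int_0^{+\infty}e^{-u}L_n(u)^2(z-u)^{-1}du$. Perron's formula \cite[Theorem 8.22.3]{Sz} gives $n^{-1/2}\ln|L_n(z)|\to2\Re\sqrt{-z}$, locally uniformly off $[0,+\infty)$. Hence
\begin{equation}\label{perron}
K_n(z)=O(e^{-c\sqrt n})\quad\text{on each fixed compact subset of }\mathbb C\setminus[0,+\infty).
\end{equation}

We also need estimates at points that move with $n$. They are conveniently expressed through a phase function. This is a classical device, applied to the computation of Gauss rules in \cite{Br}. Let
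\[
\Omega=\{z:\ 1\le x\le\sqrt n,\ |y|\le2d\},\qquad\rho(x)=\frac1\pi\sqrt{\frac nx}.
\]

\begin{proposition}\label{phase}
For $n$ large enough there is a function $\Phi$, analytic on $\Omega$ and real on the real axis, such that
\begin{equation}\label{dphi}
\Phi'(z)=\frac1\pi\sqrt{\frac nz}\,\bigl(1+O(x/n)\bigr).
\end{equation}
The only points of $\Omega$ at which $\Phi$ is an integer are the nodes, and at these points
\begin{equation}\label{nodes}
\Phi(\vartheta_j)=j,\qquad w_j=e^{-\vartheta_j}/\Phi'(\vartheta_j).
\end{equation}
Moreover, with $\Theta=e^{2\pi i\Phi}$,
\begin{equation}\label{KT}
K_n(z)=2\pi i\,e^{-z}\frac{\Theta(z)}{1-\Theta(z)},\qquad z\in\Omega,\ y>0.
\end{equation}
\end{proposition}

\begin{proof}
Let $q_+$ be the continuation of $q_n$ from the first quadrant to the half-plane $x>0$, and let $q_-(z)=\overline{q_+(\bar z)}$. The jump relation for Cauchy integrals gives
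\begin{equation}\label{jump}
q_+-q_-=-2\pi i\,e^{-z}L_n .
\end{equation}
Put $\bar n=4n+2$. Since $e^zq_+$ solves Laguerre's equation, $W=z^{1/2}e^{z/2}q_+$ satisfies
\[
W''+\Bigl(P^2+\frac1{4z^2}\Bigr)W=0,\qquad P(z)=\frac12\sqrt{\frac{\bar n}z-1}.
\]
In the vertical strip $1/2\le x\le\bar n/2$ we have $\Re P>0$. Thus, if $\xi(z)=\int_1^zP$, then $\Im\xi$ increases with $y$. By the Liouville-Green error bound \cite[Chapter 6, Theorem 11.1]{O}, on each vertical line of the strip there is a solution $P^{-1/2}e^{i\xi}(1+\gamma)$ with
\[
|\gamma(z)|\le e^{\mathcal V(z)}-1,\qquad
\mathcal V(z)=\int_z^{z+i\infty}\Bigl|P^{-1/2}(P^{-1/2})''+\frac1{4u^2P}\Bigr|\,|du| .
\]
In the strip, $|\bar n-u|\ge\max(|u|,\bar n/2)$. So the integrand is $O(n^{-1/2}|u|^{-3/2})$, and $\gamma=O(n^{-1/2})$ uniformly.

For fixed $n$ and $y\to+\infty$, we have $iP=\frac12-\frac{\bar n}{4z}+O(z^{-2})$, and $z^{n+1}q_n(z)$ has a nonzero limit. Hence $W$ and the solution above are both asymptotic to nonzero multiples of $e^{z/2}z^{-n-1/2}$, with factors independent of the line. They tend to zero, and by the equation so do their second and first derivatives. Their Wronskian therefore vanishes, and
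\[
W=A\,P^{-1/2}e^{i\xi}(1+\gamma)
\]
in the whole strip, for a constant $A\neq0$. In particular $\gamma$ is analytic, $q_\pm\ne0$, and $q_+/q_-=e^{2\pi i\Phi}$ with
\[
\pi\Phi(z)=\arg A+\xi(z)+\frac1{2i}\Bigl(\ln(1+\gamma(z))-\ln\bigl(1+\overline{\gamma(\bar z)}\bigr)\Bigr).
\]
Cauchy's estimate gives $\Phi'=P/\pi+O(n^{-1/2})$ on $\Omega$, which implies (\ref{dphi}). By (\ref{jump}), $\Theta=1$ exactly at the zeros of $L_n$, and (\ref{KT}) holds. Since $\Phi$ increases on $[1,\sqrt n]$, adding an integer to it gives $\Phi(\vartheta_j)=j$. The formula for $w_j$ follows by comparing the singular parts of (\ref{K}) and (\ref{KT}) at $\vartheta_j$.
\end{proof}

We record three consequences. First, by (\ref{dphi}), on $\Omega$ we have $c\rho(x)\le\Re\Phi'\le|\Phi'|\le C\rho(x)$ and
\begin{equation}\label{im}
\Re\Phi'(z)=\rho(x)\bigl(1+O(x^{-2}+x/n)\bigr),\quad
\Im\Phi(z)=y\rho(x)\bigl(1+O(x^{-2}+x/n)\bigr).
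\end{equation}
Thus $\rho$ is the density of the nodes.

Second, let $\Theta_k=e^{2\pi i\Phi/k}$ for an integer $k\ge1$. For real $a$ and $y\ge0$, the difference $\Phi(a+iy)-\Phi(a)$ lies in a fixed sector $|\Re u|\le C\Im u$. Hence, uniformly in $k$,
\begin{equation}\label{vert}
\frac{\Theta_k}{1-\Theta_k}=O(1)\ \text{ on }[a,a+2id]\subset\Omega,\quad\text{if }\ \Phi(a)/k\in\mathbb Z+\tfrac12 .
\end{equation}

Third, the Chebyshev-Markov-Stieltjes inequality \cite[Theorem 3.41.1]{Sz} gives $\sum_{j>l}w_j<e^{-\vartheta_l}$. Every unit interval in $[1,\sqrt n]$ contains nodes, so
\begin{equation}\label{tail}
\sum_{\vartheta_j\ge X}w_j\le e^{1-X},\qquad2\le X\le\sqrt n .
\end{equation}

\section{Error analysis for the full rule}\label{s4}

The upper bound in the next statement is \cite[Proposition 4]{AN}. We give a proof that is uniform in $\lambda$ and also describes the oscillation of the error, which we need later.

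\begin{proposition}\label{full}
As $n\to\infty$, $\|\lambda^{-\alpha}-R_n\|\sim\varepsilon_n$. Moreover, for $\lambda=e^{t/\alpha}$ and uniformly for $|t-T_n/3|\le T_n^{1/4}$,
\begin{equation}\label{osc}
\lambda^{-\alpha}-R_n(\lambda)=\varepsilon_n\bigl(\sin\psi(t)+o(1)\bigr),\qquad\psi(t)=2\pi\Re\Phi(t+id)-d .
\end{equation}
\end{proposition}

\begin{proof}
Let $d\le y\le2d$ and fix $\delta>0$ small enough. The bound $\Im\Phi\ge cy\rho(x)$ and (\ref{im}) give $\Theta(z)=o(1)$ for $1\le x\le3T_n$, and
\begin{equation}\label{env}
|e^{-z}\Theta(z)|=\begin{cases}O(e^{-2T_n}),&1\le x\le\delta T_n,\\[2pt]
\exp\bigl(-x-2y\sqrt{n/x}+O(1/T_n)\bigr),&\delta T_n\le x\le3T_n.\end{cases}
\end{equation}
The minimum of $x+2y\sqrt{n/x}$ over $x>0$ is $(y/d)^{2/3}T_n$. For $y=d$ it is attained at $x=T_n/3$, and the second derivative is $O(1/T_n)$ near this point.

Let $t\ge0$. The poles of $f_1$ closest to the real axis are $t\pm id$, with residue $\alpha$. Choose $X\in[2T_n,2T_n+4]$ with $|X-t|\ge1$ and $\Phi(X)\in\mathbb Z+\frac12$. Let $\Gamma$ be the positively oriented boundary of
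\[
\{|x|\le1,\ |y|\le\beta\}\cup\{1\le x\le X,\ |y|\le2d\},
\]
where $\beta=2d$ for $f_1$, and $\beta=\min(2d,(\pi-d)/2)$ for $f_2$. Each function is $O(1)$ on its contour, and $f_2$ has no pole inside. We use (\ref{perron}) for $x\le1$, (\ref{KT}) and (\ref{env}) on the long horizontal sides, and (\ref{KT}) and (\ref{vert}) on the right side. Since $2^{2/3}>3/2$, we get
\[
\int_\Gamma K_n(z)f_l(z)\,dz=O(e^{-3T_n/2}),\qquad l=1,2.
\]
By (\ref{K}), Fubini's theorem and the residue theorem, this integral divided by $2\pi i$ equals
\[
\int_0^Xe^{-x}f_l(x)\,dx-\sum_{\vartheta_j<X}w_jf_l(\vartheta_j),
\]
plus the term $2\alpha\Re K_n(t+id)$ when $l=1$ and $t<X$. The parts of the integral and of the sum beyond $X$ are $O(e^{-2T_n})$ by (\ref{tail}). Therefore
\[
\lambda^{-\alpha}-R_n(\lambda)=-\frac{2\sin d}{\pi}\,\mathbf 1_{\{t<X\}}\Re K_n(t+id)+O(e^{-3T_n/2}).
\]
Now (\ref{perron}), (\ref{KT}) and (\ref{env}) give the upper bound $(1+o(1))\varepsilon_n$ for all $t\ge0$, as well as (\ref{osc}). On the interval in (\ref{osc}) we have $\psi'\sim2\pi\rho(T_n/3)\to\infty$, so $|\sin\psi|$ takes the value $1$ there.
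\end{proof}

\section{Lower bounds}\label{s5}

In this section $T\to\infty$, and $T/T_n$ stays between two fixed positive numbers. Thus $n$ is of order $T^3$, and $\rho(x)$ is of order $T$ when $x$ is of order $T$. For $r\in V_n$ we put
\[
\tilde r(z)=r(-e^{z/\alpha}).
\]
This function has period $2id$ and satisfies $\tilde r(x\pm id)=r(e^{x/\alpha})$. Its poles with $x>0$, $|y|<2d$ are simple, and they are exactly the nodes used by $r$.

We shall count these poles by the argument principle on long rectangles. The next two propositions control the vertical sides without any assumption on the coefficients.

\begin{proposition}\label{apriori}
Fix $\delta\in(0,1)$. If $r\in V_n$ and $\|r\|\le2$, then $\tilde r\sin\pi\Phi$ is analytic and bounded in modulus by $e^{CT}$ for $\delta T\le x\le2T$, $|y|\le7d/4$.
\end{proposition}

\begin{proof}
Analyticity follows from (\ref{nodes}). The rational function $r(1-\zeta^2)$ is bounded by $2$ on the imaginary axis. Its poles in the right half-plane are the points $\zeta_s=\sqrt{1+s}$ with $c_s\neq0$. Multiply it by $\prod_s(\zeta-\zeta_s)/(\zeta+\zeta_s)$ and apply the maximum principle. For $|y|<d$ and $\zeta=\sqrt{1+e^{z/\alpha}}$ this gives
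\[
|\tilde r(z)|\le2\prod_s\frac{|\zeta|+\zeta_s}{\bigl||\zeta|-\zeta_s\bigr|}
=2\prod_s\coth\Bigl(\tfrac12\bigl|\ln|\zeta|-\ln\zeta_s\bigr|\Bigr).
\]
Choose $a\in[\delta T-1,\delta T]$ and $b\in[2T,2T+1]$ at which $\Phi\in\mathbb Z+\frac12$, and let $x\in\{a,b\}$. Then $\ln|\zeta|=x/(2\alpha)+O(e^{-cT})$.

Consider first the shifts $s=e^{\vartheta_j/\alpha}$ with $|\vartheta_j-x|\le x/2$. For them $\ln\zeta_s=\vartheta_j/(2\alpha)+O(e^{-cT})$. Since $\Phi'\le CT$ in this range, the $l$-th node on either side of $x$ is at distance at least $cl/T$ from $x$. The remaining $O(T^3)$ shifts satisfy $|\ln|\zeta|-\ln\zeta_s|\ge cT$. As $\ln\coth$ is decreasing and integrable on $(0,+\infty)$, we obtain
\[
\ln|\tilde r(z)|\le\ln2+2\sum_{l\ge1}\ln\coth(cl/T)+CT^3\ln\coth(cT)=O(T).
\]
On $|y|=d$ we have $|\tilde r|\le2$, and $|\sin\pi\Phi|\le e^{CT}$ throughout the region by (\ref{im}). The maximum principle on $a\le x\le b$, $|y|\le d$ proves the bound for $|y|\le d$.

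For $d/4\le|y|\le d$ we have $|\sin\pi\Phi|\ge1$, and hence $|\tilde r|\le e^{CT}$. By periodicity the latter bound also holds for $d\le|y|\le7d/4$.
\end{proof}

The following is Backlund's argument from the theory of the zeta function; compare \cite[\S9.4]{Ti}.

\begin{proposition}\label{back}
Let $A\ge1$, and let $G$ be analytic with $|G|\le e^A$ on the rectangle $|x-a|\le1$, $|y|\le7d/4$. Let $I$ be a segment of the line $x=a$ contained in $|y|\le3d/2$. If $G$ has no zero on $I$ and $\max_I|G|\ge e^{-A}$, then the increment of $\arg G$ along $I$ is $O(A)$.
\end{proposition}

\begin{proof}
After a rotation, $G(z_0)\ge e^{-A}$ for some $z_0\in I$. The analytic function $\frac12\bigl(G(z)+\overline{G(2a-\bar z)}\bigr)$ is bounded by $e^A$ and equals $\Re G$ on $I$. Map the rectangle conformally onto the unit disc, with $z_0\mapsto0$. The image of $I$ lies in a concentric disc of radius less than one, depending only on $d$. By Jensen's formula, $\Re G$ has $O(A)$ zeros on $I$. They divide $I$ into pieces on each of which $\arg G$ changes by at most $\pi$.
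\end{proof}

\subsection{Changing the weights}

\begin{theorem}\label{th1}
For fixed $\alpha\in(0,1)$ and $n\to\infty$,
\[
\inf_{r\in V_n}\|\lambda^{-\alpha}-r\|\sim4\sin(\alpha\pi)\exp\bigl(-3(n\alpha^2\pi^2)^{1/3}\bigr).
\]
\end{theorem}

\begin{proof}
The upper bound is in Proposition \ref{full}. Suppose that, for a fixed $\eta>0$ and infinitely many $n$, some real $r\in V_n$ has error at most $(1-2\eta)\varepsilon_n$. Take $T=T_n$ and $D=\tilde r-\tilde R_n$.

Consider the points $t$ with $|t-T/3|\le T^{1/4}$ and $\sin\psi(t)=\pm1$. By (\ref{osc}), the real numbers $D(t+id)$ alternate in sign at these points and exceed $\eta\varepsilon_n$ in modulus. Let $a$ and $b$ be the first and the last of them. Move $a$ and $b$ slightly, keeping these properties, so that the lines $x=a$ and $x=b$ contain no node and no zero of $D$. Put $N=2T^{1/4}\rho(T/3)\ge cT^{5/4}$. By (\ref{im}), in the rectangle
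\[
a<x<b,\qquad-d/2<y<3d/2,
\]
the function $D$ has at least $(2-o(1))N$ zeros and at most $(1+o(1))N$ poles.

Shift the rectangle slightly downwards if its horizontal sides meet a zero. In the argument principle these sides cancel by periodicity. On the vertical sides Proposition \ref{back} applies, with $A=CT$, to $\sin\pi\Phi$ and, by Proposition \ref{apriori}, to $D\sin\pi\Phi$. So the numbers of zeros and poles of $D$ differ by $O(T)=o(N)$, a contradiction.
\end{proof}

\subsection{Removing nodes}

The next result is the main step. Roughly speaking, it says that if every $(k+1)$-th node is not enough, then a fraction $1/k$ of the nodes is necessary.

\begin{proposition}\label{local}
Fix an integer $k\ge1$ and $\delta\in(0,1)$. Let $[a,b]\subset[\delta T,T]$ be an interval on which
\begin{equation}\label{hyp}
(k+1)(T-x)\ge2\pi d\,\rho(x)+\delta T .
\end{equation}
Then every $r\in V_n$ with $\|\lambda^{-\alpha}-r\|\le e^{-T}$ uses at least
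\[
\frac1k\int_a^b\rho(x)\,dx-CT
\]
nodes of $[a,b]$.
\end{proposition}

\begin{proof}
Define
\[
U(z)=\frac{e^z\tilde r(z)-e^{id}}{e^{-id}-e^{id}},\qquad H=U^{k+1}-\Theta\,(U-1)^{k+1}.
\]
Since $|\tilde r(x\pm id)-e^{-x}|\le e^{-T}$, we have
\[
|U(x+id)|\le\frac{e^{x-T}}{2\sin d},\qquad|U(x-id)-1|\le\frac{e^{x-T}}{2\sin d}.
\]
By (\ref{im}), $|\Theta(x\pm id)|=\exp(\mp2\pi d\rho(x)+o(1))$. Thus (\ref{hyp}) gives, uniformly for $a\le x\le b$,
\begin{equation}\label{sides}
H(x+id)=(-1)^k\,\Theta(x+id)\,(1+o(1)),\qquad H(x-id)=1+o(1).
\end{equation}

Move $a$ and $b$ inwards by arbitrarily small amounts, so that the vertical sides of the rectangle $a\le x\le b$, $|y|\le d$ contain no node and no zero of $H$. We follow $\arg H$ counterclockwise around this rectangle. By (\ref{sides}) and (\ref{im}), the lower side contributes $o(1)$, and the upper side contributes
\[
-2\pi\Re\bigl(\Phi(b+id)-\Phi(a+id)\bigr)+o(1)=-2\pi\int_a^b\rho(x)\,dx+O(1).
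\]
By Proposition \ref{apriori}, the function $H\sin^{k+1}\pi\Phi$ is analytic and bounded by $e^{CT}$ for $\delta T/2\le x\le2T$, $|y|\le7d/4$. Its modulus is at least $1/2$ at the lower corners. Applying Proposition \ref{back} to this function and to $\sin\pi\Phi$, we see that the vertical sides contribute $O(T)$. Consequently $H$ has at least $\int_a^b\rho-CT$ poles in the rectangle, counted with multiplicity.

On the other hand,
\[
H=(1-\Theta)\,U^{k+1}+\Theta\,\bigl(U^{k+1}-(U-1)^{k+1}\bigr).
\]
The poles of $U$ are simple and lie at the nodes used by $r$, where $1-\Theta$ vanishes. The last bracket is a polynomial of degree $k$ in $U$. So $H$ has poles only at the nodes used by $r$, each of order at most $k$. The result follows.
\end{proof}

To add up these local bounds, suppose that $(T/T_n)^{3/2}\to\sigma\in(0,1]$. Since $d\sqrt n=(T_n/3)^{3/2}$, we have, locally uniformly for $0<v<1$,
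\begin{equation}\label{omega}
\frac{2\pi d\,\rho(vT)}{T-vT}\longrightarrow\omega(v):=\frac{2}{3\sqrt3\,\sigma\sqrt v\,(1-v)}\ge\frac1\sigma\ge1 .
\end{equation}
We define $Q(0)=1$ and
\begin{equation}\label{Q}
Q(\sigma)=2\int_0^1(1-v)\,\frac{\omega(v)}{\lfloor\omega(v)\rfloor}\,dv,\qquad0<\sigma\le1 .
\end{equation}
Clearly $Q(\sigma)>1$ for $\sigma>0$.

This definition agrees with (\ref{series}). Indeed, with $v=u^2$,
\[
Q(\sigma)=\frac8{3\sqrt3\,\sigma}\int_0^1\frac{du}{\lfloor\omega(u^2)\rfloor},\qquad
\frac1{\lfloor\omega\rfloor}=\sum_{k>\omega}\frac1{k(k-1)} .
\]
For $u=\frac2{\sqrt3}\sin\phi$, $0<\phi<\pi/3$, we have $\omega(u^2)=1/(\sigma\sin3\phi)$. Hence the set $\{u:\omega(u^2)<k\}$ has length $2\sin(\frac13\arccos\frac1{k\sigma})$ if $k\sigma>1$, and is empty otherwise.

\begin{proposition}\label{lower}
Let $T\to\infty$ and $(T/T_n)^{3/2}\to\sigma\in[0,1]$. If $r\in V_n$ and $\|\lambda^{-\alpha}-r\|\le e^{-T}$, then $m(r)\ge(Q(\sigma)-o(1))\,T^2/(4\pi d)$.
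\end{proposition}

\begin{proof}
For $\sigma=0$ this is (\ref{stahl}). Let $\sigma>0$, and let $[v_1,v_2]\subset(0,1)$ be an interval on which $k<\omega<k+1$ for an integer $k\ge1$. By (\ref{omega}), condition (\ref{hyp}) holds on $[v_1T,v_2T]$ for some fixed $\delta$ and all large $T$. So $r$ uses at least
\[
\frac{T^2}{2\pi d}\left(\int_{v_1}^{v_2}(1-v)\frac{\omega(v)}{k}\,dv-o(1)\right)
\]
nodes of that interval. The function $\omega$ is an integer only on a countable set, and the integrand in (\ref{Q}) is bounded. Therefore finitely many disjoint intervals of this kind account for all but an arbitrarily small part of the integral (\ref{Q}).
\end{proof}

\section{A decimated approach}\label{s6}

We now show that Proposition \ref{lower} is sharp. By (\ref{nodes}), the Gauss-Laguerre rule is a trapezoidal rule of step one in the variable $\Phi$. Keeping every $k$-th node and multiplying its weight by $k$ gives a trapezoidal rule of step $k$. We let $k$ vary from block to block, and we join the blocks by a standard Gaussian partition of unity.

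\subsection{The construction}

Let $T\to\infty$ and $(T/T_n)^{3/2}\to\sigma\in[0,1]$. Then $n\ge cT^3$, but $n$ may be arbitrarily large. Put
\[
N=\lfloor T^{1/4}\rfloor,\qquad\ell=T/N,\qquad\tau=2\sqrt T=o(\ell).
\]
The blocks are $J_0=(-\infty,\ell]$, $J_p=[p\ell,(p+1)\ell]$ for $1\le p\le N$, and $J_{N+1}=[T+\ell,+\infty)$. Let $J_p^*$ be the set of real points within distance $\tau$ of $J_p$. The entire functions
\[
\chi_p(z)=\frac1{\sqrt\pi}\int_{J_p}e^{-(z-u)^2}du,\qquad0\le p\le N+1,
\]
are positive on the real axis, sum to one, and satisfy
\begin{equation}\label{chi}
|\chi_p(z)|\le e^{y^2}\chi_p(x),\qquad\chi_p(x)\le e^{-4T}\ \text{ for }x\notin J_p^* .
\end{equation}
We choose the steps
\begin{equation}\label{kp}
k_0=1,\qquad k_p=\max\left\{1,\left\lfloor\frac{2\pi d\,\rho((p+2)\ell)}{T-(p-2)\ell}\right\rfloor\right\},\quad1\le p\le N,
\end{equation}
and replace the first sum in (\ref{Rn}) by $\sum_{p=0}^NS_p(k_p)$, where
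\[
S_p(k)=k\sum_{k\mid j,\ \vartheta_j\in J_p^*}w_j\,\chi_p(\vartheta_j)f_1(\vartheta_j).
\]

\begin{proposition}\label{dec}
Uniformly for $\lambda\ge1$,
\[
\sum_{j=1}^nw_jf_1(\vartheta_j)-\sum_{p=0}^NS_p(k_p)=o(e^{-T}).
\]
The sums $S_1(k_1),\dots,S_N(k_N)$ involve at most $(Q(\sigma)+o(1))\,T^2/(4\pi d)$ nodes in total.
\end{proposition}

\begin{proof}
By (\ref{chi}) and (\ref{tail}),
\[
0\le\sum_{j=1}^nw_jf_1(\vartheta_j)-\sum_{p=0}^NS_p(1)\le(N+2)e^{-4T}+e^{1-T-\ell+\tau}=o(e^{-T}).
\]
For the first assertion it is therefore enough to prove that, whenever $k_p\ge2$ and $k\in\{1,k_p\}$,
\begin{equation}\label{Sp}
S_p(k)=\int_0^{+\infty}e^{-x}\chi_p(x)f_1(x)\,dx+O(T^2e^{-T-\ell}).
\end{equation}

In this case (\ref{kp}) gives
\begin{equation}\label{step}
2\pi d\,\rho(x)/k\ge T-(p-2)\ell\ge2\ell,\qquad(p-1)\ell<x\le(p+2)\ell .
\end{equation}
So we can find an interval $(a,b)\supset J_p^*$ whose endpoints are within distance one of $J_p^*$ and satisfy $\Phi/k\in\mathbb Z+\frac12$. Let $y_0=d(1-1/T)$, and let $\Gamma$ be the polygonal path through $a$, $a+iy_0$, $b+iy_0$, $b$. Suppose that $F$ is analytic on the rectangle $a\le x\le b$, $|y|\le y_0$, and real on $[a,b]$. We integrate $e^{-z}F(z)\cot(\pi\Phi(z)/k)$ around this rectangle. Using (\ref{nodes}) and the identity $\frac i2\cot(\pi\Phi/k)=\frac12+\Theta_k/(1-\Theta_k)$, we obtain
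\begin{equation}\label{AP}
k\sum_{k\mid j,\ a<\vartheta_j<b}w_jF(\vartheta_j)=\int_a^be^{-x}F(x)\,dx+2\Re\int_\Gamma e^{-z}F(z)\frac{\Theta_k(z)}{1-\Theta_k(z)}\,dz .
\end{equation}

On the horizontal part of $\Gamma$ we have $\ell/2\le x\le2T$, so the relative error in (\ref{im}) is $O(1/T)$. By (\ref{step}), on this part
\[
|\Theta_k|\le Ce^{-T+(p-2)\ell}\le\tfrac12,\qquad|e^{-z}\Theta_k|\le Ce^{-T-\ell}.
\]
On the vertical parts we use (\ref{vert}). With $F=1$, formula (\ref{AP}) shows that the weights $kw_j$ on its left side have sum $O(1)$.

Now take $F=\chi_pf_1$. Since $|f_1|\le1/\sin(\pi/T)$ for $|y|\le y_0$, (\ref{chi}) gives $F=O(T)$ on the horizontal part and $F=O(Te^{-4T})$ on the vertical parts. Hence the integral over $\Gamma$ is $O(T^2e^{-T-\ell})$. By (\ref{chi}) again, the sum and the real integral in (\ref{AP}) differ from those in (\ref{Sp}) by $O(e^{-4T})$. This proves (\ref{Sp}).

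It remains to count the nodes. Uniformly for $1\le p\le N$, the number of terms in $S_p(k_p)$ is at most
\[
1+\frac1{k_p}\int_{J_p^*}\Phi'(x)\,dx\le1+(1+o(1))\frac{T^2}{N}\,b_p,\qquad b_p=\frac{\rho(p\ell)}{Tk_p}.
\]
The numbers $b_p$ are bounded, because $\max\{1,\lfloor u\rfloor\}\ge u/2$ and $\rho(p\ell)\le\sqrt3\,\rho((p+2)\ell)$. Let $v\in(0,1)$ and $p=\lceil vN\rceil$. If $\sigma>0$ and $\omega(v)$ is not an integer, then (\ref{omega}) gives
\[
b_p\longrightarrow\frac{1-v}{2\pi d}\,\frac{\omega(v)}{\lfloor\omega(v)\rfloor}.
\]
If $\sigma=0$, the fraction in (\ref{kp}) tends to infinity, and $b_p\to(1-v)/(2\pi d)$. In both cases dominated convergence yields $N^{-1}\sum_{p=1}^Nb_p\to Q(\sigma)/(4\pi d)$.
\end{proof}

The small shifts are still to be treated. They form the function
\[
g(\lambda)=\frac{\sin d}{d}S_0(1)+\frac{\sin d}{\pi-d}\sum_{j=1}^nw_jf_2(\vartheta_j).
\]
It is well known that such terms can be compressed; see \cite{HHT,McL} for related reductions. We use Carath\'eodory's theorem, which preserves both the shifts and the signs.

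\begin{proposition}\label{cara}
There is $\hat g\in V_n$ with nonnegative coefficients such that $m(\hat g)=O(T^{7/4})$ and $\|g-\hat g\|=o(e^{-T})$.
\end{proposition}

\begin{proof}
Write $g=\sum c_s/(\lambda+s)$, where $c_s\ge0$ and $s\le e^{2\ell/\alpha}$. Note that $g(1)\le R_n(1)\le2$. Divide the shifts into $O(\ell)$ groups according to $2^\mu\le1+s<2^{\mu+1}$, and let $\nu=\lceil T\rceil$. By Carath\'eodory's theorem for cones, in each group there are coefficients $\hat c_s\ge0$, at most $\nu$ of them nonzero, with $\sum\hat c_ss^l=\sum c_ss^l$ for $0\le l<\nu$.

Expand $s\mapsto1/(\lambda+s)$ at $s_0=\frac32\,2^\mu-1$. On the group, the Taylor polynomial of degree $\nu-1$ has error
\[
\frac1{\lambda+s}\left|\frac{s-s_0}{\lambda+s_0}\right|^\nu\le2^{-\mu}3^{-\nu}.
\]
So the contribution of the group changes by at most
\[
2\cdot2^{-\mu}3^{-\nu}\sum c_s\le4\cdot3^{-\nu}\sum\frac{c_s}{1+s}.
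\]
Summing over the groups gives $\|g-\hat g\|\le8\cdot3^{-T}$ and $m(\hat g)=O(\ell T)$.
\end{proof}

\subsection{The least number of inversions}

\begin{theorem}\label{th2}
Fix $\alpha\in(0,1)$ and $\eta>0$. Let $(n,\varepsilon)$ run through a sequence such that, with $T=\ln(1/\varepsilon)$,
\[
\varepsilon\to0,\qquad\varepsilon\ge(1+\eta)\varepsilon_n,\qquad(T/T_n)^{3/2}\to\sigma .
\]
Then $\sigma\in[0,1]$ and
\[
M_n(\varepsilon)\sim Q(\sigma)\,\frac{T^2}{4\pi^2\alpha},
\]
where $Q(0)=1$ and $Q(\sigma)$ is given by (\ref{series}) for $\sigma>0$. The same formula holds if only nonnegative coefficients are allowed.
\end{theorem}

\begin{proof}
The assumptions give $T\le T_n+O(1)$, so $n\to\infty$ and $\sigma\le1$. The lower bound is Proposition \ref{lower}. For the upper bound take
\[
r=\hat g+\frac{\sin d}{d}\sum_{p=1}^NS_p(k_p).
\]
By Propositions \ref{dec} and \ref{cara}, this function has nonnegative coefficients and the required number of shifts, and $\|R_n-r\|=o(\varepsilon)$. By Proposition \ref{full}, its error is at most $(1+o(1))\varepsilon_n+o(\varepsilon)$, which is eventually less than $\varepsilon$.
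\end{proof}

By Theorem \ref{th1}, the assumption on $\varepsilon$ leaves out only tolerances that are unattainable or within a factor $1+o(1)$ of $\varepsilon_n$. The table lists some rounded values of (\ref{series}). Here $n_0=T^3/(27d^2)$ is asymptotically the smallest size of a rule that reaches the tolerance, so that $n/n_0\to\sigma^{-2}$.
\[
\begin{array}{c|cccc}
\lim n/n_0&1&25/9&4&\infty\\ \hline
Q(\sigma)&1.20&1.50&1.12&1\\
\kappa=2\pi/\sqrt{Q(\sigma)}&5.74&5.13&5.93&6.28
\end{array}
\]
For comparison, the equalized and balanced truncations of \cite{AN} have $n\sim n_0$, and the factors that replace $Q$ are $8/(3\sqrt3)\approx1.54$ and $16/(3\sqrt3)\approx3.08$. Note that $Q$ is not monotone. At a given tolerance, a larger rule may require more inversions, even after optimal pruning.

\begin{remark}
Suppose that a sequence of functions $r\in V_n$ has errors $e^{-T}\to0$ with $T\sim2\pi\sqrt{\alpha\,m(r)}$. By Theorem \ref{th1}, every limit point $\sigma$ of $(T/T_n)^{3/2}$ lies in $[0,1]$. Proposition \ref{lower} gives $Q(\sigma)\le1$, so $\sigma=0$. Hence $n/m(r)^{3/2}\to\infty$ is necessary for Stahl's constant. By Theorem \ref{th2} it can be reached however slowly this ratio grows.
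\end{remark}

\begin{remark}
For $\sigma=1$ we have $\omega<2$ on $[0.05,0.78]$. By Proposition \ref{local} with $k=1$, only $O(T)$ of the nodes in $[0.05\,T,0.78\,T]$ can be removed, although their number is of order $T^2$.
\end{remark}

\subsection{The Sinc rule}

The same arguments apply to the geometric shifts used in \cite{BP}.

\begin{proposition}\label{sinc}
Fix $\alpha\in(0,1)$. Let $h\to0$ and $T_h=2\pi^2\alpha/h$, and suppose that $T\sim T_h$ and $T_h-T\to+\infty$. Among the functions (\ref{form}) with shifts in $\{e^{jh/\alpha}:j\in\mathbb Z\}$ and error at most $e^{-T}$, the least value of $m(r)$ is asymptotic to
\[
\Bigl(\frac{\pi^2}{3}-2\Bigr)\frac{T^2}{4\pi^2\alpha}.
\]
\end{proposition}

\begin{proof}
Take $\vartheta_j=jh$, $w_j=he^{-jh}$, $\Phi(z)=z/h$ and $\rho=1/h$. Then (\ref{nodes}) and (\ref{im})--(\ref{tail}) hold for all $x\ge1$, with no error terms. We have
\[
\int_{-\infty}^{+\infty}e^{-(1+i\xi)x}f_1(x)\,dx=\frac{d\,\lambda^{-\alpha(1+i\xi)}}{\sin(d(1+i\xi))},\qquad\xi\in\mathbb R .
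\]
By Poisson summation, the rule $\frac{\sin d}d\sum_{j\in\mathbb Z}w_jf_1(jh)$ therefore has error $O(e^{-T_h})=o(e^{-T})$. The terms with $jh<-2\alpha T/(1-\alpha)$ contribute $O(e^{-2T})$ and are discarded. The other terms with $j\le0$ take the place of the second sum in (\ref{Rn}).

The proofs of Propositions \ref{dec} and \ref{cara} now apply, with $\omega(v)=1/(1-v)$ in (\ref{omega}). For the lower bound we may assume $m(r)\le T^3$, which is the only bound on the number of shifts needed in Proposition \ref{apriori}. Then the proofs of Propositions \ref{local} and \ref{lower} apply as well. The integral (\ref{Q}) becomes
\[
2\int_0^1\frac{dv}{\lfloor1/(1-v)\rfloor}=2\sum_{k\ge1}\frac1k\Bigl(\frac1k-\frac1{k+1}\Bigr)=\frac{\pi^2}3-2 .\qedhere
\]
\end{proof}

\section{Conclusions}

For fixed $\alpha$, the Gauss-Laguerre weights of \cite{AN} are asymptotically optimal for their shifts, but truncation is not the best way to discard inversions. Decimation with a variable integer step is optimal to leading order. At the accuracy of the full rule it asymptotically saves about $22\%$ of the inversions of the equalized truncation, and from a sufficiently large rule it recovers Stahl's constant $2\pi$.

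The lower bounds concern linear combinations of shifted inverses in the worst case over the spectrum. They do not cover repeated solves with the same shift. We have not optimized the lower-order terms of the construction, and we make no claim about its performance at moderate tolerances.

\end{document}
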